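# Resilience to Rushing Poisoning Attacks Costs Privacy under Message Loss in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffle protocols defend against poisoning by limiting how many messages each user may send. We study what this defense can achieve in one round with one shuffler, for any analyzer and any limit. The attackers are $m\le n/4$ of the $n$ users, and they *rush*: they choose their messages after seeing the shuffled honest ones.

The answer depends on a quantity that standard privacy definitions leave free. This is the *leakage* $\lambda$ about a user whose upload is cut short, when up to half the users collude with the analyzer. For the frequencies of $d$ binary attributes and $\delta\le 1/(4n)$, every protocol has error
$$\Omega\Big(\min\Big\{1,\ \frac mn\sqrt{\frac{d}{\lambda+\log n}}\Big\}\Big)$$
under attack. For $m\ge\sqrt n$ and $n=\tilde\Omega(d/\varepsilon^2)$, an $(\varepsilon,\delta)$-private protocol with exponentially many messages matches this up to logarithmic factors, for every $1\le\lambda\le d$. In this range, poisoning can be made almost as harmless as lying, but only with leakage $\tilde\Omega(d)$.

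For protocols that stay private under interrupted uploads, and $m\ge\sqrt n$, we characterize the optimal error for every workload of linear queries up to a factor $O(\varepsilon^{-2}\log n\log(1/\delta))$. Two messages per user suffice to attain it.

## 1 Introduction

In the shuffle model of differential privacy (DP), users send randomized messages through an anonymous channel [4, 9]. Anonymity improves accuracy, but it also hides users who submit crafted messages. The usual defense is a limit on the number of messages per user [2, 11, 22].

Wu et al. [22] show how well this defense works for a single count or a small histogram. Their protocols have near-central accuracy, and $m$ corrupted users shift the estimate by $O(m/n)$, about as much as they could by lying. For large domains, their $\ell_1$ influence bound grows linearly with the domain size. They also introduce data-independent preprocessing as a design tool. This raises a general question: how much resilience can a message limit give, if the randomizer, the preprocessing and the analyzer are all unrestricted?

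The obstacle to answering it is the analyzer. The lower bound of Asi et al. [2] concerns analyzers that add up the messages. General analyzers can check consistency, correct errors and decode secure computations. Without attacks, they can emulate any central mechanism [6].

We prove a lower bound for all analyzers against a *rushing* adversary, which sees the shuffled honest messages before sending its own. The influence bounds of [22] hold against this adversary. Our main example is set-valued frequency estimation: each user holds $d$ binary attributes, and the analyzer estimates the frequency of each.

Our main technical contribution is a reduction from an arbitrary multi-message protocol to a single local randomizer. Interrupt a user's upload at a random time, and output the transcript together with her last message. If this randomizer barely separates two input distributions, then a few corrupted users can make the two full executions identical with good probability. Pointing out her last message reveals only about $\log n$ bits, however many messages she sends. Any further resilience must come from information in the interrupted transcript itself.

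We then show that the reduction is nearly tight. Tab. 1 summarizes the bounds.

**Table 1.** Error for $d\ge\log n$ attributes under $m\le n/4$ rushing users. Entries are capped at 1 and omit constants. We take constant $\varepsilon\le1$ and $n^{-O(1)}\le\delta\le1/(4n)$. Upper bounds assume $m\ge\sqrt n$, and the second also assumes $n=\tilde\Omega(d)$.

| Protocols (any analyzer) | Lower bound | Upper bound | Messages in the upper bound |
|---|---|---|---|
| Private under message loss | $\frac mn\sqrt{d/\log n}$ | $\frac mn\sqrt{d/\log n}$ | 2 |
| Robustly private, leakage $1\le\lambda\le d$ | $\frac mn\sqrt{d/(\lambda+\log n)}$ | $\frac mn\sqrt{d/\lambda}\,\log^2 n$ | exponential |
| Robustly private, $k$ messages | $\frac mn\sqrt{d/(k\log n)}$ | – | – |

**Contributions.**

- **A lower bound for every analyzer.** Theorems 1 and 2 allow any message limit and arbitrarily correlated auxiliary inputs. To our knowledge, they are the first bounds showing that poisoning beats lying for general analyzers with no restriction on the number of messages.
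- **An optimal design for every workload.** Among protocols that are private under message loss, two messages and an additive estimator are near-optimal when $m\ge\sqrt n$ (Theorem 3).
- **A near-tight trade-off.** For $m\ge\sqrt n$ and enough users, the dependence on leakage is optimal up to logarithmic factors (Theorem 4). In particular, standard robust privacy alone does not imply a $\sqrt{d/\log n}$ bound.

## 2 Related Work

**Poisoning in the local model.** Cheu, Smith and Ullman [8] showed that local privacy amplifies manipulation by factors that grow with the dimension. Acharya, Sun and Zhang [1] derived attacks from earth-mover couplings, and we borrow that idea. In their setting, each user contributes one visible report, so users can be coupled separately. That approach fails here, since a user's full set of messages may determine her input.

**Poisoning in the shuffle model.** Balle et al. [5] raised the problem for multi-message protocols. Cheu and Zhilyaev [11] and Wu et al. [22] give upper bounds. The closest lower bound is due to Asi et al. [2]. For vector summation with an additive analyzer, they show that one user can cause squared Euclidean error $\Omega(d/\log^2(nd))$. Other defenses change the model, using a shuffler that samples and adds dummies [17] or many shufflers [21].

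**Privacy lower bounds.** Robust shuffle privacy [3] protects honest users when others drop out, and it yields sample-complexity lower bounds [10]. Like those reductions, ours uses users with fixed inputs as a source of noise. We measure leakage by the domination condition of Chen et al. [7], applied to an interrupted transcript.

**Tools.** Our protocols use the privacy blanket [4], a halfspace randomizer in the style of [13], split-and-mix summation [15], and an expansion argument like that of error-reduction codes [19]. The duality in Sec. 5.1 is the modulus-of-continuity method of Donoho and Liu [12].

## 3 Preliminaries

### 3.1 Differential Privacy

A randomized map $x\mapsto Z_x$ is $(\varepsilon,\delta)$-DP if $\Pr[Z_x\in\mathcal T]\le e^\varepsilon\Pr[Z_{x'}\in\mathcal T]+\delta$ for all $x,x'$ and all events $\mathcal T$. All alphabets are finite. We identify a multiset $v$ of messages with its vector of counts $v(y)$. The notation $\tilde\Omega$ hides logarithms of $n$ and $1/\delta$.

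**Definition 1 (Protocol).** Public coins $\theta_0$ and auxiliary inputs $\theta_1,\dots,\theta_n$ are drawn from any joint distribution that is independent of the data. User $i$ holds $x_i\in\mathcal X$ and, using private coins, sends a multiset $Y_i=\mathcal R_i(x_i,\theta_0,\theta_i)$ of at most $k$ messages. The analyzer applies any randomized map to $(\theta_0,\sum_iY_i)$.

This includes the preprocessing model of [22, Def. 3].

Fix a set $H$ of at least $\lfloor n/2\rfloor$ users, their inputs, and a user $i\notin H$ with input $x$. Pad $Y_i$ with blanks to $k$ slots and order the slots uniformly at random as $y_1,\dots,y_k$. A blank counts as the empty multiset. If her upload stops after $t$ slots, the analyzer and the remaining users together see
$$Z_x^t=(S,V^t),\qquad S=\big(\theta_0,(\theta_j)_{j\notin H\cup\{i\}}\big),\qquad V^t=\sum_{h\in H}Y_h+y_1+\dots+y_t .$$

**Definition 2 (Privacy and leakage).** Each condition below is required for all $H$, $i$ and inputs of $H$. A protocol

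- is *robustly $(\varepsilon,\delta)$-private* [3] if $x\mapsto Z^k_x$ is $(\varepsilon,\delta)$-DP;
- is *$(\varepsilon,\delta)$-loss-private* if $x\mapsto Z^t_x$ is $(\varepsilon,\delta)$-DP for every $t$;
- has *leakage* $(\lambda,\delta)$, with $\lambda\ge0$, if for every $t$ there is a distribution $\rho$ such that $\Pr[Z^t_x\in\mathcal T]\le e^\lambda\rho(\mathcal T)+\delta$ for all $x$ and $\mathcal T$.

Every protocol has leakage $(\ln|\mathcal X|,0)$, and a loss-private protocol has leakage $(\varepsilon,\delta)$.

Loss privacy is natural for the blanket design used in [11, 16, 22]. There, a user sends at most one input-dependent message, which either arrives or does not. It is protected in both cases, provided the noise from $H$ alone suffices to hide it.

Few messages also imply small leakage, by the counting argument of [7].

**Claim 1.** A robustly $(\varepsilon,\delta)$-private protocol has leakage $(\varepsilon+k\ln(en),\delta)$.

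*Proof.* The view $Z^t_x$ arises from $Z^k_x$ by deleting at most $k$ of at most $nk$ messages. There are at most $(en)^k$ such deletions. Fix $x_0$, and let $\rho$ be the law of $Z^k_{x_0}$ after a uniformly random such deletion. Let $\mathcal T^+$ be the set of views that some deletion maps into $\mathcal T$. Then
$$\Pr[Z^t_x\in\mathcal T]\le\Pr[Z^k_x\in\mathcal T^+]\le e^\varepsilon\Pr[Z^k_{x_0}\in\mathcal T^+]+\delta\le e^\varepsilon(en)^k\rho(\mathcal T)+\delta.\qquad\square$$

### 3.2 Poisoning Robustness

A *workload* $W$ is a finite set of queries $w:\mathcal X\to[0,1]$, at least one of which takes both values 0 and 1. The analyzer estimates $f_w=\frac1n\sum_iw(x_i)$ for each $w$. The *$d$-attribute workload* has $\mathcal X=\{0,1\}^d$ and $w_j(x)=x_j$. For a distribution $P$, write $w(P)=\mathbb E_{x\sim P}w(x)$.

**Poisoning attacks.** A *rushing adversary* controls a fixed set of $m$ users. It sees $\theta_0$ and the multiset of honest messages, and then submits at most $mk$ messages. It does not see honest inputs or sender identities. Define
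$$\mathrm{Err}(m)=\sup\ \mathbb E\big|\tilde f^{\mathsf{Adv}}_w-f_w\big|,\qquad \mathrm{Infl}(m)=\sup\ \big|\mathbb E\tilde f^{\mathsf{Adv}}_w-\mathbb E\tilde f_w\big|.$$
Both suprema range over queries, datasets and rushing adversaries, and $\tilde f_w$ is the estimate in an honest run. Lower bounds on these per-query quantities also apply to their $\ell_\infty$ and $\ell_1$ versions. Lying about inputs already gives
$$\mathrm{Err}(m)\ge m/(2n).\tag{1}$$

### 3.3 Bounded Channels

A *channel* $Q$ assigns a distribution $Q_x$ on a finite set to each $x\in\mathcal X$. We write $PQ$ for its output law when $x\sim P$.

**Definition 3.** A channel is *$N$-bounded* if $\sum_z\max_xQ_x(z)\le N$. Equivalently, there is a distribution $\pi$ with $Q_x\le N\pi$ for all $x$.

**Lemma 1.** For every integer $1\le b\le d$, there is a $2^b$-bounded channel from $\{0,1\}^d$ to itself with $\mathbb E[z_j]-\frac12=\mu(x_j-\frac12)$ for all $j$, where $\mu\ge\sqrt{b/(6d)}$.

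*Proof.* Add dummy coordinates and split the coordinates into $b$ groups of a common odd size $s\le3d/b$. In each group, output a uniform string conditioned on agreeing with $x$ in a majority of positions. Each group has density at most 2 with respect to the uniform law. The correlation is $\mu=\binom{s-1}{(s-1)/2}2^{1-s}\ge1/\sqrt{2s}$. Finally, discard the dummy coordinates. $\square$

**Fact 1 (Kantorovich–Rubinstein duality [20]).** For finitely supported random vectors $V,V'$, the minimum of $\mathbb E\|V-V'\|_1$ over couplings equals the maximum of $\mathbb EF(V)-\mathbb EF(V')$ over functions $F$ that are 1-Lipschitz for $\|\cdot\|_1$.

## 4 Lower Bounds for Every Analyzer

### 4.1 Overview

Fix integers $1\le m,\ell\le n/4$. Split the users into $m$ corrupted users, a set $L$ of $\ell$ users, and the remaining set $H$. Users outside $L$ hold a fixed input. In *experiment $P$*, the users in $L$ draw independent inputs from $P$.

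The *last-message channel* $Q^*$ acts on an input $x$ as follows. It picks $i\in L$ and $t\in\{1,\dots,k\}$ uniformly, runs user $i$ on $x$ together with $H$, and outputs $(i,t,S,V^t,y_t)$.

Sec. 4.3 shows that $Q^*$ controls the cost of an attack. Sec. 4.4 shows that $Q^*$ is close to a bounded channel.

### 4.2 Main guarantee

**Theorem 1 (Reduction to one channel).** Let $1\le m,\ell\le n/4$ and $\delta\le1/(4n)$. Suppose a protocol has leakage $(\lambda,\delta)$, and put $N=2e^\lambda n\ln(4n)$. There is an $N$-bounded channel $Q$ such that, whenever $\|PQ-P'Q\|_1\le m/(4\ell)$, every query $w$ satisfies
$$\mathrm{Err}(m)\ \ge\ \frac{\ell}{4n}\,|w(P)-w(P')|-\frac{\sqrt\ell}{2n}.\tag{2}$$
The last term can be omitted if $w$ is constant on the support of $P$ and constant on the support of $P'$.

**Theorem 2 (Frequency estimation).** Let $1\le m\le n/4$ and $\delta\le1/(4n)$. Every protocol with leakage $(\lambda,\delta)$ satisfies the following, with $N$ as above.

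1. **Error.** For the $d$-attribute workload,
$$\mathrm{Err}(m)=\Omega\Big(\min\Big\{1,\frac mn\sqrt{\frac d{\lambda+\log n}}\Big\}\Big).$$
2. **Influence.** For the same workload, suppose the estimates lie in $[0,1]$ and have bias at most $1/100$ in honest runs. Then $\mathrm{Infl}(m)\ge1/40$ whenever $m\ge5+15n\sqrt{\ln N/d}$.
3. **Histograms.** For $\mathcal X=[d]$ with $d$ even, and the workload of all subsets of bins, $\mathrm{Err}(m)=\Omega\big(\min\{1,\frac mn\sqrt{d/N}\}\big)$.

### 4.3 Attack Analysis

The next lemma makes no privacy assumption.

**Lemma 2.** Let $\beta=\frac\ell m\|PQ^*-P'Q^*\|_1$. There are rushing attacks on experiments $P$ and $P'$, and a coupling of the attacked executions, in which the analyzer's outputs coincide with probability at least $1-\beta$. If $\beta\le1/2$, then Eq. (2) holds, and its last term can be omitted in the case stated in Theorem 1.

*Proof.* Let $V$ and $V'$ be the multisets sent by $H\cup L$ in the two experiments.

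**Step 1: One user at a time.** Let $F(\theta_0,v)$ be 1-Lipschitz in $v$. Switch the users in $L$ from $P$ to $P'$ in a fixed order. For the step that switches user $i$, define
$$G_i(s,v)=\mathbb E\Big[F\Big(\theta_0,\ v+\sum_{j\in L\setminus\{i\}}Y_j\Big)\ \Big|\ S=s\Big],$$
where earlier users draw from $P'$ and later users draw from $P$. This function is 1-Lipschitz in $v$.

The variable $S$ contains $\theta_0$ and the auxiliary inputs of $L\setminus\{i\}$. Given $S$, those users' messages are therefore independent of the messages of $H\cup\{i\}$. Hence
$$\mathbb EF(\theta_0,V)-\mathbb EF(\theta_0,V')=\sum_{i\in L}\Big(\mathbb E_{x\sim P}\,G_i(S,V^k)-\mathbb E_{x\sim P'}\,G_i(S,V^k)\Big).$$

**Step 2: One message at a time.** Put $\psi(i,t,s,v,y)=G_i(s,v)-G_i(s,v-y)$, which lies in $[-1,1]$. Telescoping gives
$$G_i(S,V^k)=G_i(S,V^0)+\sum_{t=1}^k\psi(i,t,S,V^t,y_t).$$
The law of $(S,V^0)$ does not depend on $x$, so the first term cancels in the difference above. It follows that
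$$\mathbb EF(\theta_0,V)-\mathbb EF(\theta_0,V')=k\ell\big(\mathbb E_{PQ^*}\psi-\mathbb E_{P'Q^*}\psi\big)\le\beta mk.$$
Apply Fact 1 for each value of $\theta_0$. This gives a coupling of $V$ and $V'$ with common public coins and $\mathbb E\|V-V'\|_1\le\beta mk$.

**Step 3: The attacks.** In experiment $P$, the adversary sees $(\theta_0,V)$ and samples $V'$ from the coupling. If $\|V-V'\|_1\le mk$, it submits the positive part $(V'-V)_+$. Otherwise it submits nothing. In experiment $P'$, it acts symmetrically.

By Markov's inequality, the event $\mathcal G=\{\|V-V'\|_1\le mk\}$ has probability at least $1-\beta$. On $\mathcal G$, the analyzer receives the coordinatewise maximum of $V$ and $V'$ in both experiments. With common analyzer coins, the outputs coincide.

**Step 4: The error.** Extend the coupling by drawing each dataset from its conditional law given $\theta_0$ and its own honest multiset. Let $f,f'$ be the two true answers. On $\mathcal G$, the two errors sum to at least $|f-f'|$. The attacks do not depend on the datasets except through the messages, so
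$$2\,\mathrm{Err}(m)\ge\mathbb E\big[\mathbf 1_{\mathcal G}|f-f'|\big]\ge(1-\beta)\,|\mathbb Ef-\mathbb Ef'|-\mathbb E|f-\mathbb Ef|-\mathbb E|f'-\mathbb Ef'|.$$
Here $|\mathbb Ef-\mathbb Ef'|=\frac\ell n|w(P)-w(P')|$. Each of the last two terms is at most $\sqrt\ell/(2n)$, and is zero if $w$ is constant on the relevant support. $\square$

### 4.4 Leakage Analysis

**Lemma 3.** Under the hypotheses of Theorem 1, there is an $N$-bounded channel $Q$ with $\|PQ^*-P'Q^*\|_1\le\|PQ-P'Q\|_1+1/n$ for all $P,P'$.

*Proof.* For each $(i,t)$, let $p_x$ be the law of $Z^t_x$ and let $\rho$ be the distribution from Def. 2. The channel $Q$ runs $Q^*$ and sometimes replaces the output by a new symbol $\bot$:

- If $t\le k/(4n)$, it always replaces the output.
- Otherwise, on seeing $Z^t_x=z$, it keeps the output with probability $\min\{1,e^\lambda\rho(z)/p_x(z)\}$.

The leakage condition gives $\sum_z(p_x(z)-e^\lambda\rho(z))_+\le\delta$. The replacement probability is thus at most $1/(4n)+\delta\le1/(2n)$ for every $x$. Outside $\bot$, the laws $PQ$ and $PQ^*$ differ by at most this much in $\ell_1$, and likewise for $P'$. This proves the inequality.

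For boundedness, condition on $S$, the messages of $H$, and the multiset of the first $t$ slots. Then $y_t$ is uniform among those $t$ slots. For a non-blank message $y$, this gives
$$\Pr[y_t=y\mid Z^t_x=(s,v)]\le v(y)/t.$$
Given $(i,t)$, the output $(s,v,y)$ therefore has probability at most $e^\lambda\rho(s,v)\,v(y)/t$ under $Q_x$. For a blank, the bound is $e^\lambda\rho(s,v)$. Neither bound depends on $x$. Since every possible view has $\sum_yv(y)\le nk$,
$$\sum_z\max_xQ_x(z)\le1+e^\lambda+\frac{e^\lambda}k\sum_{k/(4n)<t\le k}\frac{nk}t\le1+e^\lambda+e^\lambda n(1+\ln(4n))\le N.\qquad\square$$

*Proof of Theorem 1.* Take $Q$ from Lemma 3. Then $\beta\le\frac\ell m\big(\frac m{4\ell}+\frac1n\big)\le\frac12$, so Lemma 2 applies. $\square$

### 4.5 Application to Frequency Estimation

*Proof of Theorem 2.* **Error.** Let $P^a_j$ be uniform on $\{x:x_j=a\}$. For any channel $Q$, let $s_j(z)\in\{\pm1\}$ be the sign of $P^1_jQ(z)-P^0_jQ(z)$. Draw $x$ uniformly, put $\sigma_j=2x_j-1$, and draw $Z\sim Q_x$. Since $P^1_jQ(z)-P^0_jQ(z)=2\,\mathbb E[\sigma_jQ_x(z)]$,
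$$\sum_{j=1}^d\|P^1_jQ-P^0_jQ\|_1=2\,\mathbb E\langle s(Z),\sigma\rangle.\tag{3}$$
If $Q$ is $N$-bounded, then for every $\tau>0$,
$$\mathbb Ee^{\tau\langle s(Z),\sigma\rangle}\le\sum_z\max_xQ_x(z)\ \mathbb Ee^{\tau\langle s(z),\sigma\rangle}\le Ne^{\tau^2d/2}.$$
Jensen's inequality with $\tau=\sqrt{2\ln N/d}$ gives $\mathbb E\langle s(Z),\sigma\rangle\le\sqrt{2d\ln N}$. Hence some $j$ has
$$\|P^1_jQ-P^0_jQ\|_1\le\sqrt{8\ln N/d}.\tag{4}$$
Take $\ell=\lfloor\min\{n/4,\ m\sqrt{d/(128\ln N)}\}\rfloor$. If $\ell\ge1$, Theorem 1 gives $\mathrm{Err}(m)\ge\ell/(4n)$. If $\ell=0$, Eq. (1) suffices. The claim follows because $\ln N=\lambda+O(\log n)$.

**Influence.** Take $\ell=\lfloor n/4\rfloor\ge n/8$, and choose $j$ as in Eq. (4). By Lemma 3,
$$\beta\le\frac n{4m}\Big(\sqrt{\frac{8\ln N}d}+\frac1n\Big)\le\frac1{20}.$$
By Lemma 2, the attacked means in experiments $P^1_j$ and $P^0_j$ differ by at most $1/20$. The honest means differ by at least $1/8-1/50$. Thus $2\,\mathrm{Infl}(m)\ge1/8-1/50-1/20>1/20$.

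**Histograms.** Pair up the bins and choose one bin from each pair at random. Let $P$ be uniform on the chosen bins and $P'$ uniform on the others. Two applications of Cauchy–Schwarz give
$$\mathbb E\|PQ-P'Q\|_1\le\frac2d\sum_z\sqrt{\sum_xQ_x(z)^2}\le\frac2d\sum_z\sqrt{\max_xQ_x(z)\sum_xQ_x(z)}\le2\sqrt{N/d}.$$
Fix a choice that meets this bound, and let $w$ be the indicator of the chosen bins. Conclude as before with $\ell=\lfloor\min\{n/4,\frac m8\sqrt{d/N}\}\rfloor$. $\square$

The forced leakage also takes the concrete form of a reconstruction attack.

**Corollary 1.** Suppose any protocol for $d$ attributes has $\mathrm{Err}(m)<\ell/(4n)$, where $1\le m,\ell\le n/4$. Give a uniformly random user $i\in L$ a uniform record $x$, and interrupt her after a uniformly random slot $t$. From $(i,t,Z^t_x)$, one can compute at most $nk+1$ candidate records, the best of which agrees with $x$ on an expected fraction at least $\frac12+\frac m{8\ell}$ of the attributes.

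*Proof.* Lemma 2 forces $\|P^1_jQ^*-P^0_jQ^*\|_1>m/(2\ell)$ for every $j$. By Eq. (3) for $Q^*$, the guess $s(Z)$ has the stated expected agreement. The only unknown part of $Z$ is $y_t$, which is a blank or one of the at most $nk$ visible messages. $\square$

For error $Km/n$ below a small constant, the advantage is $\Omega(1/K)$. A list that is independent of the record has advantage only $O(\sqrt{\log(nk)/d})$.

## 5 Matching Protocols

### 5.1 A Two-Message Protocol for Every Workload

Define
$$\Phi_W(N,\gamma)=\inf_Q\ \max_{w\in W}\ \min_{a,\phi}\Big\{\max_x\big|w(x)-a-\mathbb E_{Q_x}\phi\big|+\gamma\|\phi\|_\infty\Big\}.$$
Here $Q$ ranges over $N$-bounded channels, $a$ over the reals, and $\phi$ over real functions of the channel output. The first term is a bias. The second is the price of giving weight $\|\phi\|_\infty$ to one message.

**Algorithm 1 (Two-message protocol).** Fix a channel with $Q_x\le N\pi$, and a pair $(a_w,\phi_w)$ for each query.

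- *Randomizer.* On input $x$, send one sample from $Q_x$ and an independent sample from $\pi$.
- *Analyzer.* On the multiset $\mathbf Y$, output $\tilde f_w=a_w-\mathbb E_\pi\phi_w+\frac1n\sum_{y\in\mathbf Y}\phi_w(y)$.

**Theorem 3 (Characterization).** Let $\varepsilon\in(0,1]$, $0<\delta\le1/(4n)$, $n\ge300\,\varepsilon^{-2}\ln(2/\delta)$ and $\sqrt n\le m\le n/4$. Put
$$\gamma=\frac mn,\qquad N_-=\frac{\varepsilon^2n}{150\ln(2/\delta)},\qquad N_+=2en\ln(4n).$$
For every workload $W$:

1. **Lower bound.** Every $(\varepsilon,\delta)$-loss-private protocol has $\mathrm{Err}(m)\ge\Phi_W(N_+,\gamma)/48$.
2. **Upper bound.** Some instance of Alg. 1 is $(\varepsilon,\delta)$-loss-private and has $\mathrm{Err}(m)\le6\,\Phi_W(N_-,\gamma)$.
3. **Gap.** $\Phi_W(N_-,\gamma)\le O(\varepsilon^{-2}\log n\log(1/\delta))\cdot\Phi_W(N_+,\gamma)$.

Privacy follows from the blanket argument of [4], which we use in the following form.

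**Lemma 4.** Let $\varepsilon,\delta\in(0,1]$, $Q_x\le N\pi$ and $h\ge48N\varepsilon^{-2}\ln(2/\delta)$. The multiset consisting of one sample from $Q_x$ and $h$ samples from $\pi$ is $(\varepsilon,\delta)$-DP in $x$.

*Proof.* Put $r_x=Q_x/\pi\in[0,N]$. Relative to $h+1$ samples from $\pi$, the multiset has density $\frac1{h+1}\sum_yr_x(y)$.

Fix $x,x'$. Over the $h$ samples from $\pi$, the sums of $r_x$ and of $r_{x'}$ both have mean $h$. By Chernoff bounds, the first is at most $(1+\varepsilon/4)h$ and the second is at least $(1-\varepsilon/4)h$, except with probability $2e^{-\varepsilon^2h/(48N)}\le\delta$. The remaining sample adds at most $N\le\varepsilon h/4$ to the first sum. The likelihood ratio is then at most $(1+\varepsilon/2)/(1-\varepsilon/4)\le e^\varepsilon$. $\square$

*Proof of Theorem 3.* **Lower bound.** Take $\ell=\lfloor n/4\rfloor\ge n/8$ and the channel $Q$ of Theorem 1, which is $N_+$-bounded. By linear programming duality, the inner minimum in $\Phi_W$ equals
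$$\max\Big\{\langle\xi,w\rangle:\ \|\xi\|_1\le1,\ \sum_x\xi(x)=0,\ \|\xi Q\|_1\le\gamma\Big\}.$$
Every feasible $\xi$ is a difference $P-P'$ of two distributions. So some $w,P,P'$ satisfy $w(P)-w(P')\ge\Phi_W(N_+,\gamma)$ and $\|PQ-P'Q\|_1\le\gamma\le m/(4\ell)$. Theorem 1 gives
$$\mathrm{Err}(m)\ge\frac{\Phi_W(N_+,\gamma)}{32}-\frac1{4\sqrt n}.$$
By Eq. (1), $1/(4\sqrt n)\le\mathrm{Err}(m)/2$, and the claim follows.

**Upper bound.** Use an $N_-$-bounded channel. Which of the user's two slots arrive is independent of her input. If her data message is lost, the view is independent of $x$. Otherwise Lemma 4 applies to that message and the at least $n/3$ samples from $\pi$ sent by $H$. Adding the other messages is post-processing. Thus the protocol is loss-private.

In an honest run, the bias is at most the first term in $\Phi_W$, and the standard deviation is at most $\|\phi_w\|_\infty\sqrt{2/n}$. An attack removes at most $2m$ messages and inserts at most $2m$, so it moves the estimate by at most $4\gamma\|\phi_w\|_\infty$. Since $n^{-1/2}\le\gamma$ and $4+\sqrt2<6$, a channel close enough to the infimum gives the bound. (The infimum is at least $\gamma/2$, so it is positive.)

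**Gap.** Given an $N_+$-bounded channel, run it with probability $p=(N_--1)/N_+$ and otherwise output $\bot$. The result is $N_-$-bounded. Replacing $\phi$ by $\phi/p$, with value 0 at $\bot$, preserves the bias. Since $N_-\ge2$, the objective grows by a factor of at most $1/p\le2N_+/N_-$. $\square$

For $d$ attributes, Lemma 1 gives $\Phi_W(2^b,\gamma)=O(\gamma\sqrt{d/b})$. Taking $b=\min\{d,\lfloor\log_2N_-\rfloor\}$ yields the upper bound in the first row of Tab. 1.

**Remark 1.** High dimension alone does not force large error. Let the inputs $x$ and directions $v$ range over finite sets of Euclidean unit vectors, and let $w_v(x)=(1+\langle v,x\rangle)/2$. By Grothendieck's inequality [18], there are random signs with $\langle v,x\rangle=2\,\mathbb E_\omega[a_x(\omega)b_v(\omega)]$. The channel $x\mapsto(\omega,a_x(\omega))$ is 2-bounded, so $\Phi_W(2,\gamma)\le\gamma$ in every dimension. This does not contradict [2], because the estimates for different directions need not be projections of one additive vector estimate.

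### 5.2 A Decoy Protocol for Every Leakage Level

**Theorem 4 (Tightness of the trade-off).** There is a constant $c_0$ such that the following holds. Let $\varepsilon\in(0,1]$, $0<\delta\le1/(4n)$, $n\ge c_0\,d\,\varepsilon^{-2}\log^2(1/\delta)$ and $1\le\lambda\le d$. Some protocol for $d$ attributes, without auxiliary inputs, satisfies:

1. **Privacy.** It is robustly $(\varepsilon,\delta)$-private and has leakage $(\lambda,0)$.
2. **Robustness.** For every $m$,
$$\mathrm{Err}(m)=O\Big(\sqrt{\frac d\lambda}\Big(\frac1{\sqrt n}+\frac mn\log n\log\frac1\delta\Big)\Big).$$
3. **Communication.** The message limit is $n^{O(d+\log(1/\delta))}$.

**Protocol idea.** The core is a summation protocol for vectors in $U=\{0,1,2\}^d$. Each user posts her vector along a random path of cells. Exponentially many decoys hide the real posts, and an offset cancels the decoys' total. Honest paths are spread out, so an attacker who damages a few cells can affect only a few posts.

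**Cells.** Fix a prime $4n<q\le8n$. A *cell* is a message label. To *write* a payload over $\mathbb F_q$ to a cell, a user sends $T$ messages with that label. Lemma 6 in App. A gives an encoding with two properties. The messages reveal essentially only the number of writes and the sum of the payloads. The sum can be decoded after $\Omega(T/\log q)$ insertions and deletions.

**Blocks and states.** For a failure probability $\eta$, put $\kappa=\lceil2\ln(2n/\eta)\rceil$. There are $B=\lfloor n/\kappa\rfloor$ *blocks*. Each is a grid of cells with $g$ rows and $R=\lfloor n/2\rfloor$ columns.

A *path* selects one cell from each row. An *entry* is a pair $(A,u)$ of a path and a vector in $U$. A *state* consists of a multiset $\mathcal L$ of entries and an offset $o\in\mathbb F_q^d$.

- Its *value* is $\sum_{(A,u)\in\mathcal L}u-o\in\mathbb F_q^d$.
- Its *payload* at a cell consists of $o$ and the multiplicities, modulo $q$, of all entries whose paths use that cell.
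- It is *spread* if every set of $t\le gR/20$ cells contains the paths of at most $3t/g$ entries, counted with multiplicity.

**Algorithm 2 (Randomizer, on input $u\in U$).**

1. In each block, pick a uniform path $A$ and write the payloads of the state $(\{(A,u)\},0)$ to the cells of $A$.
2. In each block, pick another uniform path and write zero to its cells.
3. Pick one uniform block and act as a *dealer* there. For every $u'\in U$, draw $\mathrm{Poisson}(3^g)$ entries with vector $u'$ and independent uniform paths. Set the offset so that this state has value zero. Write its payloads to all cells of the block.

**Algorithm 3 (Analyzer).**

1. Decode every cell.
2. In each block, find a spread state whose payloads disagree with the fewest decoded cells. Lift its value to integers in $[-n,q-n)$.
3. Output the coordinatewise median over the blocks, clipped to $[0,2n]$.

A user makes $2gB+gR\le3gn$ writes, so we set $k=3gnT$.

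**Lemma 5 (Summation).** Let $0<\eta\le1/n$ and $n\ge\max\{40,\kappa\}$. For suitable $g=O(d+\log(1/\eta))$ and $T=n^{O(g)}$:

1. The shuffled messages of any set $J$ of at least $n/2$ users can be simulated from $|J|$ and $\sum_{i\in J}u_i$, up to total variation distance $\eta$.
2. With probability at least $1-\eta$ over an honest run, every multiset within $\ell_1$ distance $2mk$ of the transcript decodes to $\sum_iu_i$ up to $O(m\kappa\log n)$ in each coordinate.

The proof is in App. A.

*Proof of Theorem 4.* User $i$ draws $z_i$ from the channel of Lemma 1 with $b=\lfloor\lambda\rfloor$. She adds a uniform vector from $\{0,1\}^d$ to obtain $u_i\in U$, and runs Alg. 2 with $\eta=\delta/8$. From the output $\hat s$ of Alg. 3, the analyzer reports $\frac12+(\hat s_j/n-1)/\mu$, clipped to $[0,1]$.

**Leakage.** Every interrupted view depends on $x_i$ only through a $2^b$-bounded channel, and $2^b\le e^\lambda$.

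**Privacy.** By Lemma 5, it suffices to analyze the sum over $H\cup\{i\}$. In each coordinate, at least $n/3$ fair bits mask the user's bit $z_{ij}$. Lemma 4 with $N=2$ makes that coordinate $(\varepsilon',\delta/(4d))$-DP for $\varepsilon'=\varepsilon/\sqrt{8d\ln(4/\delta)}$, provided $c_0$ is large enough.

Advanced composition [14] gives privacy parameters
$$\varepsilon'\sqrt{2d\ln(4/\delta)}+d\varepsilon'(e^{\varepsilon'}-1)\le\varepsilon\qquad\text{and}\qquad\delta/2.$$
Simulation error adds $(1+e^\varepsilon)\eta\le\delta/2$ to the second parameter.

**Robustness.** With the exact sum, the unclipped estimate is unbiased and has standard deviation at most $1/(\mu\sqrt n)$. An attacked transcript is within distance $2mk$ of the one that all $n$ users would have sent honestly. Lemma 5 therefore adds $O(m\kappa\log n/(\mu n))+\eta$ to the expected error. Substituting $1/\mu=O(\sqrt{d/\lambda})$ and $\kappa=O(\log(1/\delta))$ gives the bound.

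**Communication.** This follows from the bounds on $g$ and $T$. $\square$

## 6 Discussion

**The adversary.** Our attack needs to see the shuffled honest messages, and we do not claim that it is computationally efficient. It rules out guarantees that hold for every choice of corrupted messages in every run, which is how message-limit bounds are usually proved. We prove no lower bound for general analyzers against an adversary that must commit first. Both of our protocols tolerate any $2mk$ insertions and deletions.

**One limit or many.** The lower bound uses the attacker's freedom to spend its budget on any messages. It does not cover separate shufflers for each attribute, or secret credentials tied to message types. Asi et al. [2] discuss the cost of enforcing such separate limits.

**Open cases.** Our upper bounds are not tight in general for $m<\sqrt n$. The decoy protocol establishes feasibility and is far from practical. We do not know whether polynomially many messages can achieve its error under robust privacy alone.

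## 7 Conclusion

Against rushing users, the resilience of a one-round shuffle protocol is controlled by what an interrupted upload reveals. If interrupted users keep their privacy and $m\ge\sqrt n$, then extra messages, preprocessing and nonlinear decoding give little advantage over a two-message additive protocol. For $d$ attributes, more resilience is possible, and the leakage it requires is determined up to logarithmic factors in the range of Theorem 4.

## A Proof of Lemma 5

### A.1 The cell encoding

The following is an error-correcting form of split-and-mix [15].

**Lemma 6.** Let $q\ge5$ be prime, let $r$ be a positive multiple of 8, and let $T=\lceil20r\log_2q\rceil$. There is a randomized encoding of payloads in $\mathbb F_q^r$ as $T$ messages such that:

1. The sum of any number of payloads can be decoded from their shuffled encodings after at most $r/16$ insertions and deletions.
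2. The shuffled encodings of $h$ payloads are within total variation distance $2hq^{-2r}$ of a law determined by $h$ and their sum.

*Proof.* **The matrix.** Let $\mathrm{wt}$ denote Hamming weight, and draw $M\in\mathbb F_q^{2r\times T}$ uniformly. There are at most $(8eqT/r)^{r/8}\le q^{7r/8}$ vectors of weight at most $r/8$. With probability at least $4/5$, the last $r$ rows annihilate no nonzero such vector.

For a row vector $\chi\ne0$, the vector $\chi M$ is uniform, so $\mathbb E\,2^{-\mathrm{wt}(\chi M)/2}\le0.8^T\le q^{-6r}$. By Markov's inequality, with probability at least $1/2$,
$$\sum_{\chi\ne0}2^{-\mathrm{wt}(\chi M)/2}\le2q^{-4r}.\tag{5}$$
Fix $M$ with both properties. Eq. (5) implies that $M$ has full row rank.

**Encoding and decoding.** To encode $p$, draw a uniform $a$ with $Ma=(p,0)$ and send the pairs $(t,a_t)$ for $t\in[T]$. The decoder adds the symbols received at each position.

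The honest sum lies in the kernel of the last $r$ rows, a code of distance greater than $r/8$. Each insertion or deletion changes at most one position. The decoder therefore corrects $r/16$ of them, and then applies $M$.

**Two payloads.** Consider encodings with $Ma=\alpha$ and $Ma'=\alpha'$. Their shuffled view $v$ lists the unordered pairs $\{a_t,a'_t\}$. Take as reference the law of $v$ for independent uniform $a,a'\in\mathbb F_q^T$. The density of the actual view is
$$q^{4r}\,\mathbf 1\{M(a+a')=\alpha+\alpha'\}\,\Pr[Ma=\alpha\mid v],$$
where the probability is under the reference experiment.

Expand the last factor in characters, with $\omega=e^{2\pi\mathrm i/q}$. The trivial character contributes the density $q^{2r}\mathbf 1\{M(a+a')=\alpha+\alpha'\}$, which depends only on $\alpha+\alpha'$. The remainder has $\ell_1$ norm at most
$$q^{2r}\sum_{\chi\ne0}\mathbb E\,\big|\mathbb E[\omega^{\chi Ma}\mid v]\big|.$$

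The inner expectation factors over positions. A position with coefficient $c\ne0$ contributes $(\omega^{ca_t}+\omega^{ca'_t})/2$, whose mean squared modulus is $1/2$. By Cauchy–Schwarz and Eq. (5), the remainder is at most $2q^{-2r}$. Hence two pairs of payloads with the same sum give views within total variation distance $2q^{-2r}$.

**Many payloads.** Replace $(p_1,p_j)$ by $(p_1+p_j,0)$ for $j=2,\dots,h$ in turn. $\square$

We take $r$ at least the payload length $d+3^dR^{g-1}$ and pad payloads with zeros. With $g\ge d$, we can have $T=n^{O(g)}$ and $T/r=O(\log n)$.

### A.2 Privacy Analysis

The probability that some block has no dealer in $J$ is at most $B(1-1/B)^{n/2}\le ne^{-\kappa/2}\le\eta/2$. The dealers' choices are independent of the data. Condition on choices that cover all blocks.

There are at most $n^2g$ cells, each with at most $3n$ writes. By Lemma 6, up to distance $6n^3gq^{-2r}$, the messages of $J$ can be simulated from two objects per block:

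- the sum $(\mathcal L,o)$ of the users' states;
- the *occupancy*, which records the number of writes to each cell.

Moreover, $o=\sum_{(A,u)\in\mathcal L}u-\sum_{i\in J}u_i$. It remains to show that the joint law of $\mathcal L$ and the occupancy is almost independent of the inputs. We remove the real entries from $\mathcal L$ one at a time, leaving the occupancy unchanged.

Consider an entry $(A_i,u_i)$. Let $O$ be the occupancy produced by $A_i$ and the $|J|$ paths from step 2 of Alg. 2. Let $\mathcal D$ be the multiset of paths that one dealer in $J$ drew for the vector $u_i$. All other contributions are independent of these, and adding them is post-processing. So it suffices to compare $(\mathcal D+A_i,O)$ with $(\mathcal D,O)$.

Given $O$, exchangeability within each row shows that $A_i$ has law
$$p(A)=\prod_{c\in A}\frac{O(c)}{|J|+1}.$$
The counts $\mathcal D(A)$ are independent Poisson variables with mean $\nu=3^gR^{-g}$. Given $O$, the likelihood ratio of $\mathcal D+A_i$ to $\mathcal D$ is $\sum_Ap(A)\mathcal D(A)/\nu$. Its mean is 1 and its variance is $\sum_Ap(A)^2/\nu$. Since the rows are independent,
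$$\mathbb E\sum_Ap(A)^2\le\Big(\frac1{|J|+1}+\frac1R\Big)^g\le\Big(\frac2R\Big)^g.$$

Each removal therefore costs at most $(2/3)^{g/2}$ in total variation. After at most $n^2$ removals over all blocks, the law does not depend on the inputs. For $g$ a large enough multiple of $d+\log(1/\eta)$, all the errors sum to at most $\eta$. This proves Item 1.

### A.3 Robustness Analysis

**Honest states are spread.** A block has at most $n+n3^{d+g}$ entries in expectation. It therefore has at most $4^g$ entries, except with probability $2n3^d(3/4)^g$. Given their number, the paths are independent and uniform.

Fix a set of $t$ cells and put $\alpha=t/(gR)\le1/20$. By the AM–GM inequality, the set contains a uniform path with probability at most $\alpha^g$. It contains more than $3t/g$ of the paths with probability at most $(4\alpha)^{3t}$.

There are at most $(e/\alpha)^t$ such sets. The failure probability for size $t$ is thus at most $(64e\alpha^2)^t\le2^{-t}$. Sets with $t<g$ contain no path, so the sum over $t$ is at most $2^{1-g}$. For our choice of $g$, all blocks are spread with probability at least $1-\eta$. Assume this event from now on.

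**Most blocks have few damaged cells.** Call a cell *damaged* if it suffers more than $r/16$ insertions and deletions. At most $32mk/r=96mgnT/r$ cells are damaged. Since $B\ge n/(2\kappa)$, at least two thirds of the blocks have at most
$$t_0=576\,mg\kappa T/r=O(mg\kappa\log n)$$
damaged cells. If $2t_0>gR/20$, then $m\kappa\log n=\Omega(n)$ and clipping gives the claim. So assume $2t_0\le gR/20$.

**Those blocks decode accurately.** In such a block, the true state disagrees with at most $t_0$ decoded cells, and so does the state chosen by Alg. 3. Their payloads therefore differ on a set $D$ of at most $2t_0$ cells. Some cell lies outside $D$, so their offsets agree.

Because $R\ge20$, every multiplicity in a spread state is at most $3<q$. An entry whose multiplicities differ in the two states must therefore have its whole path in $D$. Each state has at most $6t_0/g$ entries with paths in $D$, and each such entry contributes between 0 and 2 per coordinate.

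The two values thus differ, modulo $q$, by at most $12t_0/g<n$ per coordinate. The true value is $\sum_iu_i\in[0,2n]^d$, so the lift in Alg. 3 does not wrap around. At least two thirds of the blocks are consequently accurate to $12t_0/g=O(m\kappa\log n)$, and so is their median. This proves Item 2. $\square$
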